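# Learning Hyperbolic Flows from One Noisy Trajectory at the Optimal Rate 1/N

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately finitely many parameters of a mixing, uniformly hyperbolic flow can be learned from $N$ noisy samples of one typical trajectory. The step size is fixed and the initial state is unknown. We assume that the model is identifiable and that every change of parameters alters the period of some closed orbit to first order. The noise, of size $\sigma$, is either small and bounded, or Gaussian with $\sigma^2\log N$ small. Under these conditions, fitting a single exact orbit to the record gives an error of order $\sigma/N$, in place of the usual $\sigma/\sqrt N$. We find the limit distribution, show that the Cramér–Rao bound is attained asymptotically, and compute the estimator in time polynomial in $N$. The results include Hamiltonian systems that are hyperbolic on an energy level. With two or more parameters and a regular noise density the rate is optimal, and $N$ samples divided among trajectories of length $L$ allow no error below order $\sigma/\sqrt{NL}$. Finally, under an invariance principle and a non-degeneracy condition, the first-order error of the mean inverse integrator does not tend to zero as the trajectory grows.

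## 1 Introduction

Hamiltonian neural networks [2] and related models are fitted to samples of solutions, and the way in which the samples enter the loss matters when they are noisy. Noren, Eidnes and Celledoni [1] ask which construction of the loss is optimal. They compare three strategies on oscillatory and chaotic systems: one-step residuals, their mean inverse integrator (MII), and integration over several steps with initial state optimization (ISO) [3]. Their analysis concerns the variance of the residuals. It leaves open how accurate the learned parameters are, and how accurate they could be.

We study this question for a parametric family of ordinary differential equations
$$\frac{d}{dt}y=f_\alpha(y),\qquad y\in\mathbb R^m,\quad \alpha\in\mathbb R^k, \tag{1}$$
of which $f=J\nabla H_\theta$ is the main example. The data are
$$\tilde y_n=y(nh)+\delta_n,\qquad n=0,\dots,N, \tag{2}$$
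where the perturbations $\delta_n$ are independent and of size $\sigma$.

Chaotic systems are usually trained on short pieces of trajectory, because gradients through long pieces grow exponentially [4]. One might expect little to be lost, since a chaotic orbit soon forgets its initial state. We show that for uniformly hyperbolic flows most of the information is lost. A slightly wrong model has an orbit that follows the true path forever, but at a slightly wrong speed. The resulting clock error behaves like a random walk, and a long record reveals it.

The assumptions are stated in Sections 3 and 4. Besides uniform hyperbolicity, the main theorem needs identifiability, a generic condition on the periods of closed orbits, and small noise. The contributions are the following.

- ISO over the whole trajectory has **error of order $\sigma/N$**, has an explicit limit law, and asymptotically **attains the Cramér–Rao bound** (Theorem 5.1). The same holds for Hamiltonian systems with unknown energy (Corollary 5.2).
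- A **lower bound** of order $\sigma/\sqrt{NL}$ holds for every estimator based on trajectories of length $L$, if $k\ge2$ and the noise has finite Fisher information (Theorem 5.3). The case $L=N$ matches Theorem 5.1.
- To first order in the noise, **MII does not converge** on a long trajectory, given an invariance principle and a parameter direction whose effect on the residual is centred and diffusive (Theorem 5.4).
- For fixed $k$, the estimator has **polynomial cost** in $N$ (Proposition 5.5).

## 2 Related work

ISO was proposed for Hamiltonian networks in [3], and MII in [1], where the experiments use trajectories of at most 16 steps. MII is a discrete relative of integral matching, for which root-$N$ rates on a fixed time interval are known [6]. Recently, Hu et al. [5] proved nonparametric error bounds for kernel estimators of Hamiltonians as the number of independent trajectories grows. None of these works treats the limit of one long chaotic trajectory.

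For that limit, McGoff et al. [7] prove consistency of maximum likelihood for classes of hyperbolic systems, without a rate. Lalley [8] shows that small bounded noise can be removed from an orbit of a hyperbolic diffeomorphism, while Gaussian noise in general cannot. The closest work known to us is that of Horbelt and Timmer [9]. They observed numerically, for the Lorenz system among others, that parameter errors can decay faster than $N^{-1/2}$, and they derived such laws in special cases. We are not aware of a proof of the rate, the limit law or the efficiency for hyperbolic flows.

Several ideas below are borrowed. The rescaling of time along a shadowing orbit is classical, and it is central to numerical shadowing [11] and to least squares shadowing [10]. Newton's method for shadowing is used for data assimilation in [12]. Regression on a random walk is known in econometrics to converge at rate $1/N$ with a mixed normal limit [13], and to be inconsistent if the errors also form a random walk [14]. We prove that ISO reduces to the first situation and the linearized MII to the second.

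## 3 Background on hyperbolic flows

**Fundamental concepts:** The field $f_\alpha(y)$ is $C^\infty$ in $(\alpha,y)$. Only a bounded region matters, so we take it to vanish for large $|y|$. Its flow is $\varphi^\alpha_t$. The true parameter is placed at $\alpha=0$, where we write $f$ and $\varphi_t$. The step $h>0$ is fixed, and constants $C$ may depend on it but not on $N$. The notation $O_P$, $o_P$ and $\Rightarrow$ (convergence in law) refers to $N\to\infty$.

We assume the following throughout.

**(H)** $\Lambda$ is a topologically mixing hyperbolic basic set of $f$, and $\mu$ is the equilibrium state of a Hölder potential on $\Lambda$. The initial state $y_0$ has law $\mu$, and $y_n=\varphi_{nh}(y_0)$.

Thus $\Lambda$ is compact, contains no equilibrium, and is the largest invariant set in a neighbourhood of itself. Over $\Lambda$ there is a continuous invariant splitting $\mathbb R^m=E^s\oplus\mathbb Rf\oplus E^u$ with
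$$\|D\varphi_{nh}|_{E^s}\|+\|D\varphi_{-nh}|_{E^u}\|\le C\lambda^n,\qquad n\ge0,$$
for some $\lambda<1$. The measure $\mu$ has full support and is mixing [15], so $\varphi_h$ is ergodic. Examples are given in Appendix A.

**Structural stability:** We use the following theorem [16], proved for Anosov flows in [17]. For every integer $q$ there is a Hölder exponent $\nu>0$, and there are $C^q$ maps
$$\alpha\mapsto u_\alpha\in C^\nu(\Lambda,\mathbb R^m),\qquad \alpha\mapsto a_\alpha\in C^\nu(\Lambda,\mathbb R),$$
defined near $0$, with $u_0=\mathrm{id}$ and $a_0=0$, such that for all $y_0\in\Lambda$
$$u_\alpha(\varphi_t y_0)=\varphi^\alpha_{t+A_\alpha(t)}(u_\alpha y_0),\qquad A_\alpha(t):=\int_0^t a_\alpha(\varphi_s y_0)\,ds. \tag{3}$$
We fix $q>2+k/2$ and call $A_\alpha$ the *clock error*. Put
$$\bar a(\alpha)=\int a_\alpha\,d\mu,\qquad a'=\partial_\alpha a_\alpha|_{\alpha=0},\qquad b=\int a'\,d\mu,\qquad A'(t)=\int_0^ta'(\varphi_sy_0)\,ds.$$
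A closed orbit $\gamma\subset\Lambda$ continues to a closed orbit of $f_\alpha$. By (3), its period $T_\gamma(\alpha)$ satisfies
$$\nabla T_\gamma(0)=\int_\gamma a'\,dt. \tag{4}$$

**Limit theorems:** For a Hölder function $g$ on $\Lambda$, possibly vector valued, let $S_g(t)=\int_0^t\big(g(\varphi_sy_0)-\int g\,d\mu\big)ds$. Three known facts are needed.

- **(F1)** $\mathbb E|S_g(t)|^2\le Ct\|g\|_{C^\nu}^2$ [19].
- **(F2)** As $T\to\infty$, the process $s\mapsto T^{-1/2}S_g(sT)$ converges in law in $C[0,1]$ to a Brownian motion [18, 19]. For scalar $g$ we denote its variance by $\varsigma(g)^2$. By (F1), the seminorm $\varsigma$ is continuous on $C^\nu$.
- **(F3)** If $\varsigma(g)=0$, then $g-\int g\,d\mu$ integrates to zero over every closed orbit [20]. If $g$ integrates to zero over every closed orbit, then its integrals along orbit segments are uniformly bounded [21].

## 4 Trajectory fitting for solving inverse problems

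**The inverse problem:** The parameter is sought in a compact set $\mathcal A$ with $0$ in its interior. The model is required to satisfy two conditions.

**(I)** If $\alpha\in\mathcal A$ and $\varphi_h^\alpha=\varphi_h$ on $\Lambda$, then $\alpha=0$.

**(P)** The vectors $\nabla T_\gamma(0)$, over all closed orbits $\gamma\subset\Lambda$, span $\mathbb R^k$.

Condition (I) can be dropped if $\mathcal A$ is a small enough ball. Condition (P) is generic (Appendix A).

**Noisy samples:** The noise model involves a small constant $\rho'$.

**(N)** $\delta_n=\sigma\zeta_n$, where the $\zeta_n$ are independent of each other and of $y_0$, with a fixed sub-Gaussian law of mean zero and identity covariance. The level $\sigma$ may depend on $N$. It satisfies $\sigma\ge N^{-K}$ for some $K$, and $\mathbb P(\max_{n\le N}|\delta_n|\le\rho')\to1$.

Bounded noise of any fixed, small enough level satisfies (N). For Gaussian noise, the last requirement holds when $\sigma^2\log N\le\rho'^2/3$, which allows trajectories that are exponentially long in $1/\sigma^2$. In every case $\sigma$ is bounded.

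**Definition 4.1 (ISO over the whole trajectory).** Let $\ell=\lceil\log^2N\rceil$ and $I=\{\ell,\dots,N-\ell\}$. A pair $(\alpha,z)\in\mathcal A\times\mathbb R^m$ is *admissible* if $|\tilde y_n-\varphi^\alpha_{nh}(z)|\le\rho$ for $0\le n\le N$. An *ISO estimator* $(\hat\alpha,\hat z)$ is an admissible pair for which
$$\mathcal L(\alpha,z)=\sum_{n\in I}|\tilde y_n-\varphi^\alpha_{nh}(z)|^2$$
is within $o_P(\sigma^2)$ of its minimum over admissible pairs.

The definition makes no use of $\Lambda$ or $\mu$, apart from the requirement that $\rho$ be small.

**Reduction to the clock:** The loss depends on $z$ with exponential sensitivity. Nevertheless, away from the two ends of the record, an admissible orbit is determined by $\alpha$ and one time shift. Put $\kappa=\sqrt\lambda$ and $\omega_n=\kappa^n+\kappa^{N-n}$.

**Lemma 4.2.** *Let $\varepsilon$ be small enough, independently of $N$. Suppose that $|\alpha|\le\varepsilon$, and that the points $z_n=\varphi^\alpha_{t_n}(z)$, $0\le n\le N$, satisfy $|z_n-y_n|\le\varepsilon$ and $|t_{n+1}-t_n-h|\le\varepsilon$. Then there is $c\in\mathbb R$ such that for all $n$*
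$$|z_n-\varphi^\alpha_{t_n+c}(u_\alpha y_0)|\le C\varepsilon\,\omega_n,\qquad |t_n+c-nh-A_\alpha(nh)|\le C\varepsilon.$$

The proof is in Appendix B.

## 5 Optimal accuracy for noisy data

**Accuracy of ISO:** Let $V=\{v\in\mathbb R^k:b\cdot v=0\}$, with orthogonal projection $P_V$. Let $B$ be the $V$-valued Brownian motion that (F2) assigns to $P_Va'$. Subtract from $B$ its best approximation in $L^2[0,1]$ by affine functions, or by constants if $b=0$, and call the result $\tilde B$. Define
$$\Gamma=\int_0^1\tilde B(s)\tilde B(s)^Tds,\qquad w=\int|f|^2d\mu.$$
Also define the symmetric matrix $\mathcal I_N$ by
$$v^T\mathcal I_Nv=\min_{e\in\mathbb R^m}\sum_{n=0}^N\big|\partial_\alpha\varphi^\alpha_{nh}(y_0)|_{\alpha=0}\,v+D\varphi_{nh}(y_0)e\big|^2. \tag{5}$$
For Gaussian noise, $\sigma^2\mathcal I_N^{-1}$ is the Cramér–Rao bound for $\alpha$ when the initial state is unknown.

**Theorem 5.1.** *Assume (H), (I) and (P). There are constants $\rho>\rho'>0$ such that, under (N), admissible pairs exist with probability tending to one, and every ISO estimator has the following properties.*

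1. *$\hat\alpha=O_P(\sigma/N)$ and $b\cdot\hat\alpha=O_P(\sigma/N^{3/2})$.*
2. *$\Gamma$ is almost surely invertible on $V$, and with $\xi$ standard normal on $V$ and independent of $B$,*
$$\frac{N\sqrt{hw}}{\sigma}\,\hat\alpha\ \Rightarrow\ \Gamma^{-1/2}\xi.$$
3. *$\sigma^{-1}\mathcal I_N^{1/2}\hat\alpha\Rightarrow\mathcal N(0,I_k)$.*

The proof is in Appendix C. Its idea is that, by Lemma 4.2, the fitted orbit differs from the true one by approximately $f(y_n)\big(c-\alpha\cdot A'(nh)\big)$. For $\alpha\in V$ the clock error is of size $|\alpha|\sqrt n$. Its squares therefore sum to about $N^2|\alpha|^2$, and this becomes detectable when it exceeds $\sigma^2$.

**Inverse problems in Hamiltonian form:** A Hamiltonian flow can be hyperbolic only within an energy level. The unknown energy is therefore treated as one more parameter.

**Corollary 5.2.** *Let $H_\theta$ be a smooth family of Hamiltonians on $\mathbb R^{2d}$, or on a symplectic manifold embedded in $\mathbb R^m$. Assume (H) for the flow restricted to a regular level $\{H_0=E_0\}$, (I) for $\theta$, and (P) for $\alpha=(\theta,E-E_0)$. Define $(\hat\theta,\hat z)$ by Definition 4.1 with the Hamiltonian flow, and put $\hat E=H_{\hat\theta}(\hat z)$. Then Theorem 5.1 holds for $\hat\alpha=(\hat\theta,\hat E-E_0)$, where (5) is restricted to variations that keep the initial state on $\{H_\theta=E\}$. In particular, $\hat\theta=O_P(\sigma/N)$.*

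The proof is in Appendix D.

**Lower bound and short trajectories:** Suppose now that $N$ samples are divided among $N/L$ trajectories of $L$ samples each. Let $x_1,\dots,x_{N/L}$ be random points with law $\mu$, independent of the noise.

**Theorem 5.3.** *Assume (H), $k\ge2$ and $\sigma\le1$. Let the noise be $\sigma\zeta_n$, where the $\zeta_n$ are independent with a density whose square root lies in $H^1(\mathbb R^m)$. There are $c_0>0$, independent of $N$, $L$ and $\sigma$, and a parameter $\alpha$ with*
$$|\alpha|=\frac{c_0\,\sigma}{\sqrt{NL}},$$
*such that every estimator has error at least $|\alpha|/2$ with probability at least $1/4$ in one of two situations: parameter $0$ with initial states $x_j$, or parameter $\alpha$ with initial states $u_\alpha(x_j)$.*

*Proof.* Since $k\ge2$, we can choose $\alpha\in V$, and then $\bar a(\alpha)=O(|\alpha|^2)$. By (3), the $n$-th points of corresponding trajectories in the two situations differ by at most $C(|\alpha|+|A_\alpha(nh)|)$. By (F1), the expected sum of all squared differences is at most
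$$CN\big(L|\alpha|^2+L^2|\alpha|^4\big)\le Cc_0^2\sigma^2$$
for $c_0\le1$. Translating the noise law by $e$ moves it by at most $C|e|/\sigma$ in Hellinger distance, and squared Hellinger distances are subadditive over products. Conditioning on the $x_j$ and averaging, we find that the two laws of the data are within $Cc_0$ in total variation. Choose $c_0$ so that this is at most $1/2$. The two error probabilities of any test then add up to at least $1/2$. Apply this to the test that selects the parameter nearest to the estimate. ∎

In the Hamiltonian case the bound applies to $\theta$ when $\dim\theta\ge2$, since $\alpha$ can then be chosen with $E=E_0$.

Condition (P) is needed for the Cramér–Rao bound to be of order $\sigma/N$. If it fails, some $v\ne0$ is orthogonal to all $\nabla T_\gamma(0)$. Then $v\cdot A'$ is bounded by (4) and (F3), and formula (15) in Appendix C gives $v^T\mathcal I_Nv=O(N)$.

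**Sensitivity of the mean inverse integrator:** To separate noise from truncation error, we give MII exact increments. The one-step residuals are then $r_n=\tilde y_{n+1}-\varphi^\alpha_h(\tilde y_n)$. Put $R_n=\sum_{j<n}r_j$. In [1, Definition 5.1], the value at time $n$ predicted from time $j$ is $\tilde y_n-(R_n-R_j)$, and $\bar y_n$ is the mean of these values over $j\ne n$. Hence
$$\tilde y_n-\bar y_n=\frac{N+1}{N}\Big(R_n-\frac1{N+1}\sum_{j=0}^NR_j\Big).$$
So MII minimizes $\sum_n|R_n-e|^2$ over $\alpha$ and $e\in\mathbb R^m$. As in the sensitivity analysis of [1], we linearize. With $G=\partial_\alpha\varphi_h^\alpha|_{\alpha=0}$ and $M=D\varphi_h-I_m$, the problem becomes
$$\min_{\alpha,e}\ \sum_{n=0}^N\Big|\delta_n-\sum_{j<n}M(y_j)\delta_j-\sum_{j<n}G(y_j)\alpha-e\Big|^2. \tag{6}$$
Let $\alpha^{\rm MII}$ be a minimizer, and put $\bar G=\int G\,d\mu$.

**Theorem 5.4.** *Assume (H) and Gaussian noise. Suppose that $N^{-1/2}\sum_{j<sN}(G(y_j)-\bar G)$ converges in law, as a process, to a Brownian motion $W(s)$. Suppose also that some $v$ satisfies $\bar Gv=0$ and $Wv\not\equiv0$. Then*
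$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(|\alpha^{\rm MII}|\le\varepsilon\sigma\big)=0.$$
*The same holds, with $\alpha=\theta$, for Hamiltonians on $\mathbb R^{2d}$ that satisfy (H) on an energy level.*

The proof is in Appendix E. The assumed invariance principle holds for rapidly mixing hyperbolic flows [22]. A vector $v\neq0$ with $\bar Gv=0$ exists whenever $k>m$, and $Wv\not\equiv0$ is a non-degeneracy condition on it. The theorem does not conflict with the good results of [1] on short trajectories.

**Computational cost:** The exponential sensitivity can be avoided by treating all states and all time steps as unknowns.

**Proposition 5.5.** *In Theorem 5.1, take $\rho'$ small enough. Then the parameter $\hat\alpha$ of an ISO estimator can be computed, with probability tending to one, from a number of operations that is polynomial in $N$. An operation is an arithmetic operation, or an evaluation of $\varphi_t^\alpha$ or its first derivatives with $|t|\le h+1$. The degree of the polynomial depends on $k$ and $K$.*

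The proof is in Appendix F.

## 6 Conclusion

For uniformly hyperbolic flows, under (I), (P) and (N), an optimal loss is one that fits a single orbit to the entire record. Its error is of order $\sigma/N$, and to leading order all the information lies in the timing of the orbit. With the same number of samples, trajectories of length $L$ lose a factor of at least order $\sqrt{N/L}$ under the conditions of Theorem 5.3. The results also clarify the idea behind MII. Accumulation over long times is useful for the clock error. Accumulating all components of residuals that are evaluated at noisy points also accumulates the noise.

**Limitations:** Typical orbits of the double pendulum and the Hénon–Heiles system are not covered, because of the assumption of uniform hyperbolicity. The model must be correctly specified and identifiable, which excludes overparametrized networks. The flow is evaluated exactly, and the constants $\rho$ and $\rho'$ are not explicit. Gaussian noise of a fixed level is not covered as $N\to\infty$, since rare large errors can then hide which path was taken [8]. The algorithm contains a grid search and is meant to establish polynomial cost only. No numerical experiments are reported.

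## A Examples

**Free motion in negative curvature:** Let $g_\theta$ be metrics on a closed connected manifold, with $g_0$ negatively curved, and let $H_\theta=\frac12|p|^2_{g_\theta}$. Every positive energy level of $H_0$ satisfies (H) with the Liouville measure. The periods are $T_\gamma=\mathrm{length}_\theta(\gamma)/\sqrt{2E}$.

A direction $(v,e)$ leaves all periods stationary exactly when the tensor $v\cdot\partial_\theta g-(e/E_0)g_0$ integrates to zero over every closed geodesic. By [23], such a tensor is a Lie derivative of $g_0$. So (P) holds unless some $v\ne0$ changes the metric, to first order, only by a constant factor and a change of coordinates.

**Attractors and horseshoes:** A mixing hyperbolic attractor satisfies (H) with its SRB measure. A mixing horseshoe satisfies it with, for example, its measure of maximal entropy.

**Genericity of (P):** The condition is open in the family (1). To see that it is dense, take distinct closed orbits $\gamma_1,\dots,\gamma_k$ and smooth functions $\chi_j$ such that $(\int_{\gamma_i}\chi_j\,dt)$ is the identity matrix. Multiplying $f_\alpha$ by $1+t\sum_j\alpha_j\chi_j$ subtracts $tI_k$ from the matrix $(\partial_jT_{\gamma_i}(0))$. The result is invertible for all but finitely many $t$.

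## B Proof of Lemma 4.2

Put $x_n=u_\alpha(y_n)$ and $\tau_n=h+A_\alpha((n+1)h)-A_\alpha(nh)$. By (3), $x_{n+1}=\varphi^\alpha_{\tau_n}(x_n)$. Since $f$ is uniformly transverse to $E^s\oplus E^u$, the inverse function theorem gives
$$z_n=\varphi^\alpha_{d_n}(x_n+v_n),\qquad v_n\in E^s(y_n)\oplus E^u(y_n),\qquad |d_n|+|v_n|\le C\varepsilon.$$
Let $\eta_n=t_{n+1}-t_n+d_n-d_{n+1}-\tau_n$, which is $O(\varepsilon)$. Then
$$v_{n+1}=\varphi^\alpha_{\tau_n+\eta_n}(x_n+v_n)-\varphi^\alpha_{\tau_n}(x_n)=D\varphi_h(y_n)v_n+\eta_nf(y_{n+1})+O\big(\varepsilon(|v_n|+|\eta_n|)\big).$$
The component along $f$ gives $|\eta_n|\le C\varepsilon|v_n|$. Summing the stable component forwards from $0$ and the unstable component backwards from $N$ gives
$$|v_n|\le C\varepsilon(\lambda^n+\lambda^{N-n})+C\varepsilon\sum_j\lambda^{|n-j|}|v_j|.$$
Since $\omega_j\le\kappa^{-|n-j|}\omega_n$, we have $\sum_j\lambda^{|n-j|}\omega_j\le C\omega_n$. Divide by $\omega_n$ and take the maximum over $n$. For small $\varepsilon$ this yields $|v_n|\le C\varepsilon\omega_n$.

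The numbers $c_n=d_n+nh+A_\alpha(nh)-t_n$ satisfy $c_{n+1}-c_n=-\eta_n$. With $c=c_{\lfloor N/2\rfloor}$ we get $|c_n-c|\le C\varepsilon\omega_n$. Finally,
$$t_n+c-nh-A_\alpha(nh)=d_n+c-c_n,\qquad \varphi^\alpha_{t_n+c}(u_\alpha y_0)=\varphi^\alpha_{d_n+c-c_n}(x_n),$$
and both claims follow. ∎

## C Proof of Theorem 5.1

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product of sequences indexed by $I$. For $\beta=(c,\alpha)$ define
$$D_n(\beta)=c-A_\alpha(nh),\qquad \Delta_n(\beta)=\varphi^\alpha_{nh+c}(u_\alpha y_0)-y_n=\varphi^\alpha_{D_n(\beta)}(u_\alpha y_n)-y_n,$$
$$p(\beta)=\big(\sqrt N\,c,\ N\alpha,\ N^{3/2}\bar a(\alpha)\big)\in\mathbb R^{k+2}.$$
The letter $Z$ stands for random variables $Z\ge1$ that depend only on $y_0$ and $N$ and are $O_P(1)$. It may be enlarged from line to line.

### C.1 Size of the clock error

Suppose that $v\in V$ and $\varsigma(v\cdot a')=0$. By (F3) and (4), $v$ is orthogonal to all $\nabla T_\gamma(0)$, so $v=0$ by (P). Therefore
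$$|b\cdot v|+\varsigma(v\cdot a')>0\quad\text{for all }v\ne0. \tag{7}$$
In particular, $B$ is non-degenerate on $V$.

**Lemma C.1.** *There is $r>0$ such that, with probability tending to one, all $\beta,\beta'$ with $|\alpha|,|\alpha'|\le r$ satisfy*
$$\|D(\beta)-D(\beta')\|\le Z|p(\beta)-p(\beta')|,\qquad \|D(\beta)\|\ge |p(\beta)|/Z.$$

*Proof.* Let $\tilde A_\alpha$ be the sequence $A_\alpha(nh)-nh\,\bar a(\alpha)$. Apply (F1) to the derivatives of $a_\alpha$ of order at most $q$, and use the Sobolev inequality on the ball $|\alpha|\le r$. This gives $\mathbb E\sup_\alpha|\partial^j_\alpha\tilde A_\alpha(n)|^2\le Cn$ for $j=1,2$. Summing over $n$,
$$\sup_{|\alpha|\le r}\big(\|\partial_\alpha\tilde A_\alpha\|+\|\partial_\alpha^2\tilde A_\alpha\|\big)\le ZN. \tag{8}$$
The first claim follows.

For the second, write $\alpha=tv$ with $|v|=1$ and $0\le t\le r$. Put
$$g_{t,v}=a_{tv}/t,\qquad U_{t,v}=\tilde A_{tv}/(tN),$$
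both extended continuously to $t=0$. By (8), $U$ is $Z$-Lipschitz in $(t,v)$. By (7) and compactness, there is $c_1>0$ such that, for $r$ small,
$$\Big|\int g_{t,v}\,d\mu\Big|+\varsigma(g_{t,v})\ge2c_1\quad\text{for all }(t,v).$$
Let $\mathcal G$ be the set of $(t,v)$ with $\varsigma(g_{t,v})\ge c_1$, and let $d_N(t,v)$ be the distance from $U_{t,v}$ to the affine sequences. By (F2), for fixed $(t,v)$,
$$d_N(t,v)\Rightarrow\sqrt h\,\varsigma(g_{t,v})\,d_\infty,$$
where $d_\infty$ is the $L^2[0,1]$ distance from a standard Brownian motion to the affine functions. This is the norm of a Gaussian vector whose covariance has infinite rank. Projecting on $2k+1$ eigenvectors gives $\mathbb P(d_\infty\le\varepsilon)\le C\varepsilon^{2k+1}$.

Cover $\mathcal G$ by an $\varepsilon^2$-net of at most $C\varepsilon^{-2k}$ of its points. If $Z\le1/\varepsilon$ and $\inf_{\mathcal G}d_N\le\varepsilon$, then $d_N\le2\varepsilon$ at a point of the net. Hence
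$$\limsup_N\mathbb P\big(\inf_{\mathcal G}d_N\le\varepsilon\big)\le\limsup_N\mathbb P(Z>1/\varepsilon)+C\varepsilon,$$
which tends to zero with $\varepsilon$. Thus $1/\inf_{\mathcal G}d_N=O_P(1)$.

Now put $P=N|\alpha|$ and $Q=\sqrt N|c|+N^{3/2}|\bar a(\alpha)|$. The affine sequence $c-nh\,\bar a(\alpha)$ has norm at least $Q/C$, so (8) gives
$$\|D(\beta)\|\ge Q/C-ZP. \tag{9}$$
If $(t,v)\in\mathcal G$, then $\|D(\beta)\|\ge P\inf_{\mathcal G}d_N$. Otherwise $Q\ge c_1\sqrt N P$, and (9) gives $\|D(\beta)\|\ge P$ on an event that does not depend on $\beta$ and has probability tending to one. In both cases $P\le Z\|D(\beta)\|$. Then (9) bounds $Q$ in the same way. ∎

### C.2 Localization

Choose $d_0>0$ such that $|\varphi^\alpha_d(x)-x|\ge|d|/C$ for $|d|\le d_0$, small $\alpha$ and $x$ near $\Lambda$. Decrease $r$ so that Lemma 4.2 applies with $\varepsilon=r$ and gives $C\varepsilon\le d_0$. Take $\rho\le r/2$ and $\rho'\le\rho/2$.

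When $\max_n|\delta_n|\le\rho'$, the true pair $(0,y_0)$ is admissible. Every admissible orbit then stays within $2\rho$ of $(y_n)$, so
$$|\varphi^\alpha_h(y_n)-\varphi_h(y_n)|\le C\rho\quad\text{for }n<N.$$
The sequence $(y_n)$ is almost surely dense in $\Lambda$. By (I) and compactness, if $\rho$ is small enough, then with probability tending to one all admissible pairs have $|\alpha|<r$.

Let
$$\mathcal P=\{\beta:|\alpha|\le r,\ \max_{0\le n\le N}|D_n(\beta)|\le d_0\},\qquad \mathcal L_*(\beta)=\|\delta-\Delta(\beta)\|^2.$$
By Lemma 4.2, each admissible pair corresponds to some $\beta\in\mathcal P$ with the same $\alpha$, and
$$|\mathcal L(\alpha,z)-\mathcal L_*(\beta)|\le CN\kappa^\ell=o(\sigma^2). \tag{10}$$
Let $\hat\beta$ correspond to the estimator.

On $\mathcal P$ we have $|\Delta_n|\ge|D_n|/C-C|\alpha|$, and $\Delta_n$ is Lipschitz as a function of $(D_n,\alpha)$. Since $\sqrt N|\alpha|\le|p|/\sqrt N$, Lemma C.1 shows that on $\mathcal P$, with probability tending to one,
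$$\|\Delta(\beta)-\Delta(\beta')\|\le Z|p(\beta)-p(\beta')|,\qquad\|\Delta(\beta)\|\ge|p(\beta)|/Z. \tag{11}$$

### C.3 The rate

We use Dudley's entropy bound and the peeling argument for least squares [24]. Let $\mathcal T$ be a fixed set of sequences of norm at most $s$ that contains $0$. Suppose that it is the image of a subset of a ball of radius $R$ in $\mathbb R^{k+2}$ under a $Z$-Lipschitz map. Its covering numbers at scale $\varepsilon$ are at most $(1+CZR/\varepsilon)^{k+2}$, so
$$\mathbb E\sup_{x\in\mathcal T}|\langle\delta,x\rangle|\le C\sigma s\sqrt{\log(2+ZR/s)}. \tag{12}$$

Comparison with the true pair gives, with probability tending to one,
$$\|\Delta(\hat\beta)\|^2\le2\langle\delta,\Delta(\hat\beta)\rangle+\sigma^2.$$
Suppose that $2^j\sigma<|p(\hat\beta)|\le2^{j+1}\sigma$ and $4^j\ge2Z^2$. By (11),
$$\sup\big\{\langle\delta,\Delta(\beta)\rangle:\beta\in\mathcal P,\ |p(\beta)|\le2^{j+1}\sigma\big\}\ge\frac{4^j\sigma^2}{4Z^2}.$$
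Conditionally on $y_0$, this event has probability at most $CZ^32^{-j}$, by (12) and Markov's inequality. Summing over large $j$ proves that $p(\hat\beta)=O_P(\sigma)$. Since $b\cdot\alpha=\bar a(\alpha)+O(|\alpha|^2)$, part 1 follows.

### C.4 The limit law

**The linear model:** Put $X_n\beta=f(y_n)\big(c-\alpha\cdot A'(nh)\big)$. Then
$$X_n\beta=N^{-1/2}f(y_n)\,\big(\Psi_N(n/N)\cdot\pi(\beta)\big),$$
where
$$\pi(\beta)=\big(\sqrt Nc,\ N^{3/2}h\,b\cdot\alpha,\ N\sqrt h\,P_V\alpha\big),\qquad \Psi_N(s)=\Big(1,\ -\frac{b\cdot A'(sNh)}{|b|^2Nh},\ -\frac{P_VA'(sNh)}{\sqrt{Nh}}\Big).$$
The middle entries are omitted if $b=0$. By (F2), $\Psi_N\Rightarrow\Psi$ in $C[0,1]$, with $\Psi(s)=(1,-s,-B(s))$.

By the ergodic theorem, the measures with mass $|f(y_n)|^2/N$ at $n/N$, $n\in I$, converge weakly to $w\,ds$ almost surely. Hence
$$\Sigma_N:=\frac1N\sum_{n\in I}|f(y_n)|^2\,\Psi_N(n/N)\Psi_N(n/N)^T\ \Rightarrow\ \Sigma:=w\int_0^1\Psi\Psi^Tds.$$
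The limit is almost surely positive definite, because $B$ is non-degenerate on $V$. Its inverse has $V$-block $(w\Gamma)^{-1}$. Note also that $\|X\beta\|^2=\pi(\beta)^T\Sigma_N\pi(\beta)$.

Let $\tilde\beta=(\tilde c,\tilde\alpha)$ minimize $\|\delta-X\beta\|$. Then
$$\sigma^{-1}\Sigma_N^{1/2}\pi(\tilde\beta)=\Sigma_N^{-1/2}N^{-1/2}\sum_{n\in I}\Psi_N(n/N)\,\big(f(y_n)\cdot\zeta_n\big).$$
Given $y_0$, this is a sum of independent centred terms. Its covariance is the identity, and its coefficients are uniformly $O_P(N^{-1/2})$. By Lindeberg's theorem its conditional law converges to the standard normal law, in probability. Therefore
$$\sigma^{-1}\pi(\tilde\beta)\Rightarrow\Sigma^{-1/2}\xi', \tag{13}$$
with $\xi'$ standard normal and independent of $\Sigma$. In particular $p(\tilde\beta)=O_P(\sigma)$.

**The remainder:** Fix $R$ and let $\mathcal K_R=\{\beta:|p(\beta)|\le R\sigma\}$. We have $A_\alpha(nh)=\alpha\cdot A'(nh)+O(N|\alpha|^2)$. Uniformly on $\mathcal K_R$ and for $0\le n\le N$, it follows that $D_n=O_P(\sigma/\sqrt N)$ and
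$$\Delta_n=f(y_n)D_n+O(|\alpha|+D_n^2)=X_n\beta+O_P(\sigma/N).$$
So, with probability tending to one, $\mathcal K_R\subset\mathcal P$ and every $\beta\in\mathcal K_R$ defines an admissible pair $(\alpha,\varphi_c^\alpha(u_\alpha y_0))$.

The remainder $\Delta(\beta)-X\beta$ has norm at most $Z\sigma/\sqrt N$ on $\mathcal K_R$. It is also $Z$-Lipschitz in $p$ there, by (8), (11) and the inequality
$$|b\cdot(\alpha-\alpha')|\le|\bar a(\alpha)-\bar a(\alpha')|+CR\sigma|\alpha-\alpha'|/N.$$
By (12), its inner product with $\delta$ is uniformly $o_P(\sigma^2)$. Thus, uniformly on $\mathcal K_R$,
$$\mathcal L_*(\beta)=\|\delta\|^2-\|X\tilde\beta\|^2+\|X(\beta-\tilde\beta)\|^2+o_P(\sigma^2). \tag{14}$$

For large $R$, both $\hat\beta$ and $\tilde\beta$ lie in $\mathcal K_R$ with probability close to one. The near-minimality of the estimator, with (10) and (14), gives $\|X(\hat\beta-\tilde\beta)\|=o_P(\sigma)$. Hence (13) also holds for $\hat\beta$. Its $V$-component, together with part 1, is part 2.

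### C.5 Efficiency

Define $\mathcal J_N$ by $v^T\mathcal J_Nv=\min_c\|X(c,v)\|^2$. The convergence of $\Sigma_N$ gives $v^T\mathcal J_Nv\ge N^2|v|^2/Z$. The conditional covariance of $\tilde\alpha$ is $\sigma^2\mathcal J_N^{-1}$, and
$$|\mathcal J_N^{1/2}(\hat\alpha-\tilde\alpha)|\le\|X(\hat\beta-\tilde\beta)\|=o_P(\sigma).$$
Part 3 follows from the same use of Lindeberg's theorem, once we show that $v^T\mathcal I_Nv/v^T\mathcal J_Nv\to1$ in probability, uniformly in $v\neq0$.

Differentiate the two expressions for $\Delta_n$ at $\beta=0$. This shows that the sequences inside the sum in (5) are exactly
$$x_n=X_n(c,v)+u'(y_n)v+D\varphi_{nh}(y_0)e,\qquad c\in\mathbb R,\quad e\in E^s\oplus E^u, \tag{15}$$
where $u'=\partial_\alpha u_\alpha|_{\alpha=0}$ is bounded. The middle term has norm at most $C\sqrt N|v|$, which is negligible compared with $(v^T\mathcal J_Nv)^{1/2}$.

For the upper bound on $\mathcal I_N$, take $e=0$ and the $c$ that defines $\mathcal J_N$. Each of the $2\ell$ indices outside $I$ contributes $|X_n(c,v)|^2\le Z\|X(c,v)\|^2/N$, so together they are negligible too.

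For the lower bound, note that $X_n(c,v)$ is parallel to $f(y_n)$. The stable part of the last term of (15) at $n=0$, and its unstable part at $n=N$, are therefore at most $C(|x_0|+|x_N|+|v|)$. On $I$ that term is at most $C\lambda^\ell(|x_0|+|x_N|+|v|)$. Hence
$$(v^T\mathcal J_Nv)^{1/2}\le(1+o(1))\Big(\sum_{n=0}^N|x_n|^2\Big)^{1/2}+C\sqrt N|v|,$$
which completes the proof. ∎

## D Proof of Corollary 5.2

Near $\Lambda$, the levels $\mathcal M_\alpha=\{H_\theta=E\}$ form a smooth family of submanifolds of $\mathbb R^m$. Let $\Pi_\alpha$ be the nearest-point projection on $\mathcal M_\alpha$, and let $X_\theta$ be the Hamiltonian vector field. Near $\Lambda$ put
$$f_\alpha(y)=X_\theta(\Pi_\alpha y)-(y-\Pi_\alpha y),$$
and cut this field off further away. It agrees with $X_\theta$ on $\mathcal M_\alpha$, and the distance to $\mathcal M_\alpha$ decays exactly like $e^{-t}$. Every orbit that stays near $\Lambda$ for all $t\in\mathbb R$ therefore lies in $\mathcal M_\alpha$. In particular, $\Lambda$ is locally maximal in $\mathbb R^m$.

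The set $\Lambda$ is also hyperbolic in $\mathbb R^m$. Modulo $E^s$, the derivative of the flow is block triangular. The block on $\mathbb Rf\oplus E^u$ is bounded in backward time, and the block on the normal bundle decays exponentially in forward time. The geometric series that removes the off-diagonal block thus converges. It yields an invariant, exponentially contracted bundle that contains $E^s$ and is complementary to $\mathbb Rf\oplus E^u$.

So Section 3 applies to $f_\alpha$, and $u_\alpha(\Lambda)\subset\mathcal M_\alpha$. The argument of Appendix C.2 makes $\theta$ small for every admissible pair $(\theta,z)$, and then $E=H_\theta(z)$ is close to $E_0$. Each admissible Hamiltonian orbit is therefore an orbit of $f_\alpha$ with $\alpha$ small. Conversely, the orbits of $f_\alpha$ through $u_\alpha(\Lambda)$ are Hamiltonian orbits. These two inclusions, and their linearizations in C.5, are all that Appendix C uses about the set of candidate orbits. ∎

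## E Proof of Theorem 5.4

**The noise accumulates in every direction:** We first show that $\Omega=\int MM^Td\mu$ is positive definite. If $u^T\Omega u=0$, then $u^TD\varphi_h=u^T$ on $\Lambda$. Iterating forwards and backwards shows that $u$ annihilates $E^s$ and $E^u$. The function $u\cdot f$ is invariant under $\varphi_h$ and hence constant. It vanishes because $\int f\,d\mu=0$. Thus $u=0$.

In the Hamiltonian case, the same argument shows that a nonzero $u$ would be parallel to $\nabla H$ on all of $\Lambda$. Orbits would then move along straight lines with speed bounded below, which contradicts compactness.

**The normal equations:** Norms are now taken over $0\le n\le N$. Write
$$S_n=\sum_{j<n}G(y_j),\qquad \epsilon_n=\delta_n-\sum_{j<n}M(y_j)\delta_j.$$
Let $x$ be the component of the sequence $(S_nv)$ orthogonal to the constant sequences and to all $(S_nu)$ with $u\perp\ker\bar G$. Let $\alpha_0$ be the projection of $\alpha^{\rm MII}$ on $\ker\bar G$. The sequence $x$ lies in the column space of (6), so the normal equations give
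$$\langle x,\epsilon\rangle=\langle x,S\alpha_0\rangle.$$
By the invariance principle, $\|x\|$ and the norm of $S$ on $\ker\bar G$ are $O_P(N)$. Therefore
$$|\langle x,\epsilon\rangle|\le O_P(N^2)\,|\alpha^{\rm MII}|. \tag{16}$$

**The left side is of order $\sigma N^2$:** We have $N^{-1}S_{\lfloor sN\rfloor}\to s\bar G$ uniformly, and $\bar G$ is injective on $(\ker\bar G)^\perp$. Hence $N^{-1/2}x_{\lfloor sN\rfloor}$ converges in law to a process $x_\infty$ that equals $Wv$ minus an affine function. This process is almost surely nonzero. Put $Q(s)=\int_s^1x_\infty$.

Given $y_0$, the variable
$$\langle x,\epsilon\rangle=\sum_j\Big(x_j-M(y_j)^T\sum_{n>j}x_n\Big)\cdot\delta_j$$
is centred Gaussian. By the ergodic theorem, as in C.4, its conditional variance divided by $\sigma^2N^4$ converges in law to $\int_0^1Q^T\Omega Q\,ds$, which is almost surely positive. So $\langle x,\epsilon\rangle/(\sigma N^2)$ has a limit law with no atom at zero. The theorem follows from (16). ∎

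## F Computational cost

We prove Proposition 5.5. All grids have mesh $N^{-K-3}$.

**Selection of parameters:** Keep the grid points $\alpha\in\mathcal A$ whose one-step residuals are all at most $C_1\rho'$. If $C_1$ is large enough, they include all grid points in a fixed neighbourhood of $0$. By the argument of C.2, they lie in a ball whose radius can be made arbitrarily small by decreasing $\rho'$.

**Newton's method:** For each of these $\alpha$, solve
$$F_n(z,\tau)=z_{n+1}-\varphi^\alpha_{\tau_n}(z_n)=0,\qquad 0\le n<N,$$
by the minimum-norm Newton update $-F'^T(F'F'^T)^{-1}F$, starting from $z_n=\tilde y_n$ and $\tau_n=h$.

At the true orbit and parameter, $F'$ has a right inverse that is bounded in $\ell^2$ uniformly in $N$. To construct it, solve for the stable components forwards, solve for the unstable components backwards, and absorb the component along $f$ in $\tau_n$. The bound persists under changes of $(z,\tau,\alpha)$ that are small in the maximum norm.

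So $F'F'^T$ is block tridiagonal, with spectrum in a fixed compact subset of $(0,\infty)$. The entries of the inverse of such a matrix decay exponentially away from the diagonal, uniformly in its size [25]. Each update is therefore at most $C\|F\|_\infty$ in the maximum norm, and the next residual is at most $C\|F\|_\infty^2$. The iteration converges quadratically to an exact orbit within $C\rho'$ of its starting point. Any prescribed accuracy $N^{-K'}$ takes $O(\log\log N)$ steps, each of cost $O(N)$.

**Selection of the time shift:** Put $t_n=\tau_0+\dots+\tau_{n-1}$. For each $s$ on the grid in $[-1,1]$ with $\max_n|nh+s-t_n|\le1$, evaluate
$$\varphi^\alpha_{nh+s}(z_0)=\varphi^\alpha_{nh+s-t_n}(z_n).$$
Accept $(\alpha,s)$ if these points are within $\rho/2$ of the data, and return the accepted pair with the smallest loss. For $K'$ large, stopping Newton's method changes the loss by $o(\sigma^2)$, and every accepted pair comes from an exact admissible orbit.

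**Accuracy:** Take the grid point $\alpha$ nearest to $\tilde\alpha$. Lemma 4.2 applies to its Newton orbit with $\varepsilon=C\rho'$ and provides a shift $c$ with $|c|\le C\rho'$. Take the grid point $s$ for which $s+c$ is nearest to $\tilde c$.

The resulting points are within $C\rho'\omega_n$ of $y_n+\Delta_n(s+c,\alpha)$. So for $\rho'$ small, this pair is accepted with probability tending to one. By (14), its loss is $\mathcal L_*(\tilde\beta)+o_P(\sigma^2)$. By C.3 and (14), so is the minimal admissible loss. The returned pair is thus an ISO estimator. The number of grid points is $O(N^{(K+3)(k+1)})$, which proves the claim. ∎
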